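# Tight Logarithmic Limits, under Gap-ETH, on Spotting Dense Flows of Small Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can an efficient algorithm get to the most suspicious money flow when camouflage is unlimited? The FlowScope metric rewards money passing through middle accounts and charges λ per unit of imbalance. Its published guarantee subtracts a camouflage term and has a coefficient that depends on the run. We determine the optimal approximation ratio on n-node graphs in two settings, assuming the Gap Exponential Time Hypothesis (Gap-ETH). For fixed λ > 0, one middle layer, and edge weights that are a sufficiently small fraction of the optimum, the ratio is Θ(log n / log(1+1/λ)). For λ = 0, arbitrary weights and any fixed number of layers, it is Θ(log n / log log n). The upper bounds come from a deterministic polynomial-time algorithm and need no complexity assumption or camouflage bound. Assuming only P ≠ NP, neither setting admits a constant ratio.

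## Introduction

Suppose launderers split their funds into many small transfers and route them through accounts that also carry heavy legitimate traffic. How well can a detector find the flow?

(Li et al. 2020) score a set S of accounts by a flow density g_λ(S) and maximize it with a peeling algorithm, FlowScope. For one middle layer they prove

$$g_\lambda(\hat S)\ \ge\ \frac{|M'|}{|S'|}\,(g^*_\lambda-\lambda\varepsilon). \tag{1}$$

Here $g^*_\lambda$ is the optimum and ε measures its camouflage. The set S′ is an intermediate set of the run, with middle accounts M′. The bound is empty once $\lambda\varepsilon\ge g^*_\lambda$. We ask for the best purely multiplicative guarantee available to any polynomial-time algorithm. In the settings below, the answer is

$$\Psi_\lambda(n)=\frac{\log n}{\log(1+1/\lambda)}\quad(\lambda>0),\qquad \Psi_0(n)=\frac{\log n}{\log\log n}.$$

Our contributions are:

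- **A guarantee without a camouflage term.** Ratio O(Ψ_λ(n)) is achievable. For λ > 0 this requires one middle layer and edge weights that are small relative to the optimum. For λ = 0 it requires neither (Theorem 1).
- **A matching lower bound.** Under Gap-ETH, no polynomial-time algorithm has ratio o(Ψ_λ(n)), even with one middle layer and small edge weights. For large n the constants in both bounds are independent of λ, so the base 1+1/λ of the logarithm is also optimal. Every constant ratio is NP-hard (Theorem 2). In particular, at λ = 0 no efficient algorithm can replace the coefficient in (1) by a constant unless P = NP.
- **A separation from FlowScope.** In these settings FlowScope can find no positive value when λ > 0, and can lose a factor Ω(n) when λ = 0.

## Related Work

Fraudar (Hooi et al. 2016) gives camouflage-resistant guarantees for one-step density. FlowScope introduced the metric studied here, and CubeFlow (Sun et al. 2021) extended the metric and the peeling rule to tensors. (Jiang et al. 2026) divide a maximum flow by the number of selected terminals, subject to a size constraint, and give NP-hardness and a 3-approximation. Their objective charges for neither middle accounts nor imbalance. For the FlowScope metric we know of no published guarantee beyond (1), and no published hardness result.

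(Tsourakakis et al. 2019) analyze peeling with negative edge weights and, as in (1), incur an additive loss. (Charikar, Naamad, and Wu 2018) study the minimum of the densities of several graphs. In our problem the minimum is taken separately at each middle account.

Our relaxation adapts the densest-subgraph program of (Charikar 2000). The rounding uses priority sampling (Duffield, Lund, and Thorup 2007) and derandomization by pairwise independence (Luby 1986).

From work on unique coverage (Demaine et al. 2008; Guruswami and Lee 2017) we borrow two ideas. One is to try many sampling rates. The other is to build hard instances from many scales, only a few of which a false solution can exploit. Repeating a game linearly many times with unordered questions is due to (Dinur 2016). Lemma 5 combines parallel repetition (Raz 1998) with a standard list-decoding argument, related to the projection property used by (Håstad 2001).

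## Problem Formulation

A transfer graph has n ≥ 3 nodes V = X ∪ W ∪ Y, called sources, middle accounts and destinations. Edges go from X to W and from W to Y. They have positive rational weights e_uv, the largest being e_max. In the k-partite version, W consists of k−2 copies of the bank's inner accounts, edges join consecutive layers, and n counts all copies. We take k = 3 unless stated otherwise. The rate λ ≥ 0 is a fixed rational, and log has base 2.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $d_v^-(S),\ d_v^+(S)$ | Total weight from S to v, and from v to S |
| $f_v(S),\ q_v(S)$ | The smaller and the larger of these two amounts |
| $p_v(S)$ | The profit $f_v(S)-\lambda(q_v(S)-f_v(S))$ |
| κ | 1+1/λ, for λ > 0 |

**Problem 1 (Dense flow).** *Given* a transfer graph, *find* S ⊆ V maximizing

$$g_\lambda(S)=\frac1{|S|}\sum_{v\in S\cap W}p_v(S),\qquad g_\lambda(\emptyset)=0.$$

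The optimum $g_0^*$ is the largest throughput per account of any set, and $g^*_\lambda\le g_0^*$. For λ > 0, since $\sqrt\kappa-1\le 1/(2\lambda)$, we have

$$p_v>0\iff q_v<\kappa f_v,\qquad\quad q_v\le\sqrt\kappa\, f_v\ \Longrightarrow\ p_v\ge f_v/2. \tag{2}$$

**Definition 1 (Small transfers).** A graph is *ξ-light* if $e_{\max}\le\xi g^*_\lambda$.

Lightness restricts single edges. It does not limit an account's total traffic or camouflage.

## Proposed Algorithm

For a vector z ≥ 0 indexed by the nodes, and v ∈ W, put

$$I_v(\theta)=\sum_u e_{uv}\min(z_u,\theta),\qquad O_v(\theta)=\sum_u e_{vu}\min(z_u,\theta),\qquad F_v=\min(I_v,O_v).$$

We first solve

$$\Phi=\max\Big\{\sum_{v\in W}F_v(z_v)\ :\ z\ge0,\ \sum_u z_u=1\Big\}. \tag{3}$$

With one auxiliary variable for each minimum, this is a linear program. Fix an optimal z.

Number the nodes 1,…,n. For a seed (β₁,β₂) ∈ [0,1)², let ω_u be the fractional part of β₁+uβ₂. For θ, τ > 0 define *threshold sets* and *sampled sets*

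$$T_\theta=\{u:z_u>\theta\},\qquad R_\tau=\{u:z_u>\tau\omega_u\}.$$

Let 𝒟 be the family of all these sets, over all parameters and seeds.

> **Algorithm 1**
> 1. Solve (3) and list 𝒟.
> 2. For every pair R, T ∈ 𝒟, form candidates as follows.
>    - If λ = 0, take R ∪ T. For each middle account of T, add a heaviest in-neighbor and a heaviest out-neighbor, where they exist.
>    - If λ > 0, put A = R ∩ X and C = T ∩ Y. For every j, take A ∪ C with the j middle accounts of largest profit p_v(A ∪ C).
> 3. Return the best set Ŝ among the candidates and ∅.

The algorithm runs in polynomial time. There are at most n+1 threshold sets. In coordinates (β₁,β₂,s) with s = 1/τ, the set R_τ is constant on each face of the arrangement of the O(n²) planes

$$\beta_1+u\beta_2=j,\qquad \beta_1+u\beta_2-j=sz_u\qquad(1\le u\le n,\ 0\le j\le n).$$

This arrangement has O(n⁶) faces, which can be listed in polynomial time.

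## Theoretical Analysis

### Upper bound

Write ĝ = g_λ(Ŝ), and assume Φ > 0, since otherwise there is nothing to prove. The total profit of every candidate is at most ĝ times its size. For λ > 0 this also holds for A ∪ M ∪ C with any M ⊆ W. So for any nonnegative mixture of such sets, ĝ is at least the average total profit divided by the average size. We call this step *averaging*.

The functions I_v and O_v are nondecreasing, concave and piecewise linear, and they vanish at 0. Thus, for τ ≥ θ > 0,

$$I_v(\theta)\le I_v(\tau)\le\frac\tau\theta I_v(\theta),\qquad O_v'(\theta)=d_v^+(T_\theta)\le\frac{O_v(\theta)}\theta,$$

where the derivative is from the right. The symmetric statements also hold. Moreover, $I_v\le e_{\max}$ and $\int_0^\infty|T_\theta|\,d\theta=1$. Put θ₀ = 1/(12n).

**Lemma 1.** *We have $\Phi\ge g_0^*$ and $\sum_vF_v(\theta_0)\le\Phi/12$.*

*Proof.* The vector equal to 1/|S| on S and 0 elsewhere has objective g₀(S) in (3). This gives the first claim. Taking S = V gives $\sum_v f_v(V)\le n\Phi$. Finally, $F_v(\theta_0)\le\theta_0f_v(V)$. ∎

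**Lemma 2.** *For a uniform seed, $\mathbb E|R_\tau|\le1/\tau$. The inflow $D=d_v^-(R_\tau)$ has mean $\mu=I_v(\tau)/\tau$. If μ > 0 and all edges into v weigh at most w, then for every γ > 0,*

$$\Pr[\,|D-\mu|\ge\gamma\mu\,]\le w/(\gamma^2\mu).$$

*The same holds for outflows.*

*Proof.* For u ≠ u′, the map from the seed to (ω_u,ω_u′) is given modulo 1 by a nonsingular integer matrix. It therefore preserves the uniform measure on the torus. So the events u ∈ R_τ are pairwise independent, with probabilities min(1,z_u/τ). The means follow, and Var D ≤ wμ. Apply Chebyshev's inequality. ∎

The next two lemmas concern λ > 0. Set

$$P=\kappa^{1/8},\qquad \gamma=\min(1/2,\,1-1/P),\qquad \xi_\lambda=\gamma^2/(48P),$$

and assume $e_{\max}\le\xi_\lambda\Phi$. Since 1+γ ≤ P, Lemma 2 shows that a sampled inflow or outflow D with mean μ ≥ Φ/(12P) satisfies

$$\Pr[\max(\mu/2,\mu/P)\le D\le P\mu]\ge3/4. \tag{4}$$

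Let θ_v be the largest θ ∈ [0,z_v] at which both I_v ≤ PO_v and O_v ≤ PI_v. If θ_v < z_v, then by continuity either I_v > PO_v throughout (θ_v,z_v], or O_v > PI_v throughout. Call these two classes of accounts W₊ and W₋. Then $\Phi=\Phi_=+\Phi_++\Phi_-$, where

$$\Phi_==\sum_vF_v(\theta_v),\qquad \Phi_\pm=\sum_{v\in W_\pm}\big(F_v(z_v)-F_v(\theta_v)\big).$$

**Lemma 3 (Balanced part).** *If $\Phi_=\ge\Phi/3$, then $\hat g\ge\dfrac{\Phi\ln P}{48(\ln(12nP)+P)}$.*

*Proof.* Call v useful if θ_v ≥ θ₀ and F_v(θ_v) ≥ θ_vΦ/12. Each condition discards at most Φ/12 of $\Phi_=$, so useful accounts carry at least Φ/6.

For τ ∈ [θ₀,P], select the sources and destinations in R_τ. Add each useful v that has θ_v ≤ τ ≤ Pθ_v and positive profit. The expected size, integrated over τ, is at most ln(12nP)+P.

Fix a useful v and τ ∈ [θ_v,Pθ_v]. Its mean inflow and mean outflow are both at least F_v(θ_v)/τ ≥ Φ/(12P). They are within a factor P² of each other, because

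$$I_v(\tau)\le PI_v(\theta_v)\le P^2O_v(\theta_v)\le P^2O_v(\tau),$$

and symmetrically. By (4), with probability at least 1/2 we have both $q_v\le P^4f_v=\sqrt\kappa f_v$ and $f_v\ge F_v(\theta_v)/(2\tau)$. By (2), v contributes at least F_v(θ_v)/(8τ) in expectation.

The integrated expected profit is therefore at least (Φ/48) ln P. Averaging gives the claim. ∎

**Lemma 4 (Unbalanced part).** *If Φ₊ ≥ Φ/3 or Φ₋ ≥ Φ/3, then $\hat g\ge\dfrac{\Phi\ln P}{64\ln(12n)}$.*

*Proof.* By symmetry assume Φ₊ ≥ Φ/3. Put $y_v(\theta)=d_v^+(T_\theta)$. For v ∈ W₊ we have F_v = O_v on [θ_v,z_v], so

$$\Phi_+=\sum_{v\in W_+}\int_{\theta_v}^{z_v}y_v(\theta)\,d\theta .$$

Call a pair (v,θ) with v ∈ W₊ and θ_v < θ < z_v useful if θ ≥ θ₀ and y_v(θ) ≥ Φ/12. Again each condition discards at most Φ/12, leaving at least Φ/6.

Let J = ⌊ln(12n)/ln P⌋. For θ ∈ [θ₀,1] and 1 ≤ i ≤ J, select the sources in $R_{P^i\theta}$ and the destinations in T_θ. Add the middle accounts in T_θ that have positive profit. Summed over i and integrated over θ, the expected size is at most

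$$J+\frac{\ln(12n)}{P-1}\le\frac{2\ln(12n)}{\ln P}.$$

Fix a useful pair. Write y = y_v(θ), and let $x_i=I_v(P^i\theta)/(P^i\theta)$ be the mean inflow at index i. Then

$$x_1\ge \frac{I_v(\theta)}{P\theta}>\frac{O_v(\theta)}\theta\ge y.$$

Since $I_v\le e_{\max}\le y$, the inequality x_i ≥ y forces $P^i\theta\le1$, and hence i ≤ J. For the largest such i we get $y\le x_i\le Px_{i+1}<Py$.

At this index the outflow is y. By (4), with probability at least 3/4 the inflow lies between max(y/2, y/P) and P²y. In that case (2) gives profit at least y/4. The integrated expected profit is thus at least (3/16)(Φ/6) = Φ/32. Averaging gives the claim. ∎

**Theorem 1 (Guarantee under arbitrary camouflage).** *There is an absolute constant C₁ such that Algorithm 1 satisfies*

$$g_\lambda(\hat S)\ \ge\ \frac{g_0^*}{C_1\Psi_\lambda(n)}\ \ge\ \frac{g^*_\lambda}{C_1\Psi_\lambda(n)}$$

*in each of the following cases.*

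*(a) λ = 0, with arbitrary weights and any k ≥ 3.*

*(b) λ > 0, k = 3, n ≥ n₀(λ), and $e_{\max}\le\xi_\lambda g_0^*$. The last condition holds for every ξ_λ-light graph.*

*Proof.* For (b), Lemma 1 gives $e_{\max}\le\xi_\lambda\Phi$, so Lemma 3 or Lemma 4 applies. We have ln P = (ln κ)/8, and P ≤ ln n for large n. The bound follows.

For (a), take instead P = max(2, log n). For τ ∈ [θ₀,P], consider the candidate formed from R_τ and $T_{\tau/P}$. Its integrated expected size is at most ln(12nP)+3P.

Let v be a middle account with z_v ≥ θ₀ and F_v(z_v) > 0, and let z_v ≤ τ < Pz_v. Then $v\in T_{\tau/P}$, and its inflow from R_τ has mean μ ≥ F_v(z_v)/τ. If some edge into v weighs at least μ/16, the added heaviest in-neighbor supplies that much. Otherwise Lemma 2 gives inflow at least μ/2 with probability at least 3/4. The same holds for the outflow. Hence $\mathbb E f_v\ge F_v(z_v)/(32\tau)$.

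All profits are nonnegative when λ = 0. By Lemma 1, the integrated expected profit is at least (11/12)(Φ/32) ln P. Averaging proves (a). ∎

Theorem 1 also bounds how much money can be laundered. For λ > 0, k = 3 and n ≥ n₀(λ), every nonempty set S satisfies

$$\frac1{|S|}\sum_{v\in S\cap W}f_v(S)\ \le\ \max\{C_1\Psi_\lambda(n)\,g_\lambda(\hat S),\ e_{\max}/\xi_\lambda\}.$$

Unlike Theorem 2 of (Li et al. 2020), this involves neither the camouflage nor the retention rate of S.

### Lower bound

We reduce from *Gap-3SAT*. The input has m clauses, each on three distinct variables. It is either satisfiable or a *no-instance*, meaning that every assignment violates at least an ε₀ fraction of the clauses.

The problem is NP-hard for some constant ε₀ > 0 (Arora et al. 1998). We use Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) in the following form: for some ε₀, δ₀ > 0, no deterministic algorithm solves it in time $O(2^{\delta_0m})$.

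**The game.** Draw t clauses independently and uniformly, and draw a uniform variable from each. Let **c** be the multiset of clauses and **x** the set of variables. Write π for their joint, marginal and conditional probabilities. We consider only values of positive probability.

A *label* a of **c** is an assignment to its variables that satisfies all its clauses. There are at most 7^t of these. A label b of **x** is any assignment to **x**.

Labelings a(·) and b(·) define strategies for the t-fold repetition of the clause–variable game. For a no-instance the unrepeated game has value at most 1−ε₀/3. The parallel repetition theorem (Raz 1998) then gives γ₀ > 0, depending only on ε₀, such that all labelings, including partial ones, satisfy

$$\Pr[a(\mathbf c)|_{\mathbf x}=b(\mathbf x)]\le2^{-\gamma_0t}. \tag{5}$$

Let H be the binary entropy. Choose ν ∈ (0,1/2) with H(ν)+3ν ≤ γ₀/2. Choose a rational α ∈ (0,1) with 6α < ν log(3/2) and 10α < γ₀. Put $\Lambda=2^{\alpha t}$. From now on, t is sufficiently large in terms of ε₀ and λ only.

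Given numbers r(**c**,a) ∈ [0,1], define

$$\mu_{\mathbf x}(b)=\sum_{\mathbf c}\pi(\mathbf c\mid\mathbf x)\sum_{a:\,a|_{\mathbf x}=b}r(\mathbf c,a),\qquad \ell_{\mathbf x}=\sum_b\mu_{\mathbf x}(b),$$

$$\ell=\sum_{\mathbf x}\pi(\mathbf x)\ell_{\mathbf x}=\sum_{\mathbf c,a}\pi(\mathbf c)\,r(\mathbf c,a).$$

Call **x** *concentrated* if $\mu_{\mathbf x}(b)\ge1/\Lambda$ for some b.

**Lemma 5 (Spreading).** *For a no-instance and any r with ℓ ≤ Λ, the probability that **x** is concentrated is less than 1/Λ.*

*Proof.* Suppose otherwise. Fix a witnessing label b(**x**) for each concentrated **x**. Let ρ(**c**,a) be the probability, given **c**, of the event E_a that **x** is concentrated and $a|_{\mathbf x}=b(\mathbf x)$. Then

$$\sum_{\mathbf c,a}\pi(\mathbf c)\,r(\mathbf c,a)\,\rho(\mathbf c,a)=\sum_{\mathbf x\text{ concentrated}}\pi(\mathbf x)\,\mu_{\mathbf x}(b(\mathbf x))\ge\Lambda^{-2}.$$

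Put ρ₀ = Λ⁻³/2 and List(**c**) = {a : ρ(**c**,a) ≥ ρ₀}. Labels outside the lists contribute at most ρ₀ℓ ≤ Λ⁻²/2. Since r ≤ 1,

$$\sum_{\mathbf c}\pi(\mathbf c)\sum_{a\in\mathrm{List}(\mathbf c)}\rho(\mathbf c,a)\ge\Lambda^{-2}/2. \tag{6}$$

We next bound the list sizes. Define the distance between two labels of **c** as the number of clauses, with multiplicity, on which they differ. Each such clause reveals the difference with probability at least 1/3, independently. So labels at distance greater than νt satisfy

$$\Pr[E_a\cap E_{a'}\mid\mathbf c]\le(2/3)^{\nu t}\le\rho_0^2/5.$$

Suppose a list contained s = ⌈2/ρ₀⌉ ≤ 3/ρ₀ labels at pairwise distance greater than νt. The union of their events would have probability at least $s\rho_0-\binom s2\rho_0^2/5\ge2-0.9>1$, which is impossible.

Each list is therefore covered by at most 2/ρ₀ balls of radius νt. A ball contains at most $\sum_{i\le\nu t}\binom ti7^i\le2^{\gamma_0t/2}$ labels. So each list has at most $4\Lambda^32^{\gamma_0t/2}$ members.

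Choose from each nonempty list a label maximizing ρ. By (6), the agreement probability is at least $\Lambda^{-5}2^{-\gamma_0t/2}/8>2^{-\gamma_0t}$. This contradicts (5). ∎

**The transfer graph.** The middle accounts will form L levels. A satisfying assignment earns profit on all levels at once. In a no-instance, a choice of sources and destinations can exploit only a constant number of levels for almost every **x**.

Put K = κ if λ > 0, and K = t if λ = 0. Set

$$L=\Big\lfloor\frac{\alpha t}{4\log K}\Big\rfloor,\qquad N_0=2^t,\qquad N_j=\lfloor N_{j-1}/K\rfloor,\qquad \sigma_j=N_j/2^t.$$

For large t we have ⌊N/K⌋ ≥ N/K² whenever $N\ge2^{t/2}$. Since $K^{2L}\le\sqrt\Lambda\le 2^{t/2}$, induction gives

$$\Lambda^{-1/2}\le\sigma_j\le\sigma_{j-1}/K\qquad(1\le j\le L). \tag{7}$$

Encode the labels of each **x** injectively in the field GF(2^t). Fix a subset Z_j of the field of size N_j. Let h range over the 4^t maps b ↦ h₁b+h₀. For uniform h and distinct labels b, the events h(b) ∈ Z_j are pairwise independent, each with probability σ_j.

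The *source types* are the pairs (**c**,a). The *middle types* are the triples (**x**,j,h) with 1 ≤ j ≤ L. Let Q be ten times the total number of types. The graph has:

- ⌈Qπ(**c**)⌉ sources of each type (**c**,a);
- $\lfloor Q\pi(\mathbf x)/(L4^t\sigma_j)\rfloor$ middle accounts of each type (**x**,j,h);
- Q destinations.

A source of type (**c**,a) sends $\pi(\mathbf c\mid\mathbf x)/\lceil Q\pi(\mathbf c)\rceil$ to each middle account of type (**x**,j,h) for which π(**c**,**x**) > 0 and $h(a|_{\mathbf x})\in Z_j$. Every middle account sends 1/Q to every destination.

If a middle type has any accounts, then $Q\pi(\mathbf x)\ge4^t\sigma_j\ge2^t$. Its incoming edges weigh at most 1/(Qπ(**x**)). Also Q ≥ 2^t. Hence

$$e_{\max}\le2^{-t}. \tag{8}$$

There are at most $\binom{m+t}t$ values of **c** and $\binom{3m+t}t$ values of **x**. We compute π from the multinomial probability of each **c** and its 3^t variable choices. So for an absolute constant C₀, the graph can be built in time $(2+m/t)^{C_0t}$, and

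$$t\le\log n\le C_0\,t\log(2+m/t). \tag{9}$$

**Lemma 6 (Completeness).** *If the formula is satisfiable, then $g^*_\lambda\ge1/4$.*

*Proof.* Fix a satisfying assignment. Select all destinations and all sources whose label agrees with the assignment. Select the middle accounts of type (**x**,j,h) whenever h maps the assignment's restriction to **x** into Z_j.

Each selected middle account has inflow $\sum_{\mathbf c}\pi(\mathbf c\mid\mathbf x)=1$ and outflow 1, so its profit is 1. Before rounding, there are exactly Q selected sources and Q selected middle accounts. Rounding adds at most Q/10 sources and removes at most Q/10 middle accounts. The value is at least 0.9/3.1 > 1/4. ∎

**Lemma 7 (Soundness).** *For a no-instance, $g^*_\lambda\le5/L$.*

*Proof.* Fix S and put δ = 5/L. For fixed λ we have 1/δ = O(t), while Λ is exponential in t.

Let r(**c**,a) be the fraction of the sources of type (**c**,a) that lie in S. Let y be the fraction of destinations in S. Then S contains at least Q(ℓ+y) sources and destinations in total.

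A middle account of type (**x**,j,h) has outflow y and inflow

$$D=\sum_{b:\ h(b)\in Z_j}\mu_{\mathbf x}(b),\qquad\text{with}\quad \mathbb E_hD=\sigma_j\ell_{\mathbf x}.$$

Its profit p is at most min(D,y). Write (·)₊ for the positive part, and define

$$G_{\mathbf x,j}=\frac{\mathbb E_h(p-\delta)_+}{\sigma_j},\qquad G=\sum_{\mathbf x}\pi(\mathbf x)\frac1L\sum_{j=1}^LG_{\mathbf x,j}.$$

The multiplicities give $\sum_{v\in S\cap W}(p_v-\delta)\le QG$. To prove g_λ(S) ≤ δ, it therefore suffices to show

$$G\le\delta(\ell+y). \tag{10}$$

From p ≤ D, p ≤ 1 and (7),

$$G_{\mathbf x,j}\le\ell_{\mathbf x},\qquad G_{\mathbf x,j}\le\frac{\Pr_h[p>\delta]}{\sigma_j}\le\frac1{\sigma_j}\le\sqrt\Lambda. \tag{11}$$

If y ≤ δ, then G = 0. If ℓ > Λ, then G ≤ √Λ ≤ δℓ. So assume y > δ and ℓ ≤ Λ. By Lemma 5 and (11), the concentrated **x** contribute at most $\Lambda^{-1/2}\le\delta^2\le\delta y$ to G.

Fix an **x** that is not concentrated. Pairwise independence gives

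$$\operatorname{Var}_hD\le\sigma_j\sum_b\mu_{\mathbf x}(b)^2\le\sigma_j\ell_{\mathbf x}/\Lambda.$$

We split the levels into *near* and *far* ones so that two properties hold, for a constant ζ > 0 depending only on λ:

1. The sum of $G_{\mathbf x,j}$ over the near levels is at most $4\ell_{\mathbf x}$.
2. On a far level, p > δ implies $|D-\mathbb E_hD|\ge\zeta\delta$.

*Case λ > 0.* Call j near if $y/\kappa^2<\sigma_j\ell_{\mathbf x}<\kappa^2y$. By (7) there are at most four near levels, so property 1 follows from (11). By (2), positive profit requires y/κ < D < κy. Since y > δ, property 2 holds with ζ = 1/κ − 1/κ².

*Case λ = 0.* Call j near if $\sigma_j\ell_{\mathbf x}>\delta/2$. Since p > δ requires D > δ, property 2 holds with ζ = 1/2. The last near level, if there is one, contributes at most $\ell_{\mathbf x}$. By (7) and (11), the earlier ones contribute at most

$$\frac{2\ell_{\mathbf x}}\delta\sum_{i\ge1}t^{-i}=\frac{2L}{5(t-1)}\,\ell_{\mathbf x}\le\ell_{\mathbf x}.$$

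This gives property 1.

In both cases, Chebyshev's inequality and (11) bound each far level by

$$G_{\mathbf x,j}\le\frac{\ell_{\mathbf x}}{\Lambda\zeta^2\delta^2}\le\frac{\ell_{\mathbf x}}L.$$

Hence $\frac1L\sum_jG_{\mathbf x,j}\le5\ell_{\mathbf x}/L=\delta\ell_{\mathbf x}$. The **x** that are not concentrated therefore contribute at most δℓ to G. This proves (10). ∎

Say that an algorithm *has ratio* ϱ(n) on a class of graphs if it returns a set of value at least $g^*_\lambda/\varrho(n)$ on every sufficiently large graph in the class.

**Theorem 2 (Matching hardness).** *Fix a rational λ ≥ 0 and any ξ > 0. The following hold for deterministic algorithms on ξ-light tripartite graphs.*

*(a) Unless P = NP, no polynomial-time algorithm has constant ratio.*

*(b) Unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{N^\eta})$, no polynomial-time algorithm has ratio o(Ψ_λ(n)/log log n).*

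*(c) Under Gap-ETH, for every d ≥ 1 there is c_d > 0, independent of λ and ξ, such that no algorithm running in time O(N^d) on inputs of length N has ratio c_dΨ_λ(n). In particular, no polynomial-time algorithm has ratio o(Ψ_λ(n)).*

*For λ = 0, the same statements hold for every fixed k ≥ 3.*

*Proof.* Take t large enough that $2^{-t}\le\xi/4$. By (8) and Lemma 6, a satisfiable formula yields a ξ-light graph.

Run the algorithm on the constructed graph within its time bound, and evaluate its output. Suppose ϱ(n) < L/20. For a satisfiable formula, the output has value greater than 5/L. For a no-instance, Lemma 7 shows that no such set exists. So the algorithm decides Gap-3SAT. It remains to choose t.

(a) Take t to be a large constant. The reduction is polynomial, and L tends to infinity with t.

(b) Take $t=\lceil m^\eta\rceil$ for an arbitrary η ∈ (0,1). The total time is $2^{O(m^\eta\log m)}$. By (9), log n = O(t log t) and log t ≤ log log n. Hence L = Ω(Ψ_λ(n)/log log n). Since η is arbitrary and Gap-3SAT is NP-hard, the stated inclusion follows.

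(c) Take t = ⌈ηm⌉. The total time is $2^{O(d\eta\log(2+1/\eta))m}$. This is $O(2^{\delta_0m})$ once η is small in terms of d and δ₀. By (9), for large m,

$$L\ge\frac{\alpha t}{5\log K}\ge\frac{\alpha}{5C_0\log(2+1/\eta)}\,\Psi_\lambda(n).$$

Take c_d smaller than one twentieth of this coefficient, which involves neither λ nor ξ.

Finally, let λ = 0 and k > 3. Declare the destinations to be inner accounts. Their copies have no outflow, and copies of the original middle accounts beyond the first middle layer have no inflow. So the optimum is unchanged, and n grows by a factor of at most k. ∎

## Examples

FlowScope starts from V and repeatedly deletes a node of least priority until some layer is empty. It returns the best set seen. A middle account has priority p_v/(1+λ), and any other node has priority equal to its weighted degree. This rule is far from optimal in both of our settings.

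**Example 1 (λ > 0).** Take three layers of s nodes each, with all unit-weight edges between consecutive layers. Add N > s/λ more sources, each sending one unit to every middle account. Then $g^*_\lambda\ge s/3$, so the graph is ξ-light once s ≥ 3/ξ.

Every middle account has profit s − λN < 0, while all other priorities are nonnegative. FlowScope therefore deletes all the middle accounts and stops without seeing a positive value.

**Example 2 (λ = 0).** Take N sources, N destinations and two middle accounts:

- v₁ receives 2 from each source and sends 2/N to each destination;
- v₂ receives 2/N from each source and sends 2 to each destination.

Add a separate source–middle–destination path with unit weights, so that $g_0^*\ge1/3$. Its nodes have priority 1 and all others have priority at least 2, so the first deletion breaks the path.

For any selected sources A and destinations C, we have $f_{v_1}\le2|C|/N$ and $f_{v_2}\le2|A|/N$. Every later set thus has value at most 2/N, and the initial set has value 5/(2N+5). FlowScope loses a factor Ω(n).

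## Conclusion

Under Gap-ETH, the optimal polynomial-time ratio for the FlowScope metric is Θ(log n / log(1+1/λ)) for fixed λ > 0 on ξ_λ-light tripartite graphs. For λ = 0 it is Θ(log n / log log n), with arbitrary weights and any fixed number of layers.

For λ > 0, our upper bound does not cover heavy edges or several middle layers. The results are also asymptotic: ξ_λ is small (about 1.5·10⁻⁵ at λ = 4), and Algorithm 1 is far slower than peeling. We leave open whether the same ratios can be reached in near-linear time.
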